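# Per-Round Coverage for Online Conformal Prediction with a Single Random Draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive conformal inference (ACI) and quantile tracking are standard tools for attaching prediction sets to a time series. With step size $\eta$, they keep the time-averaged miss rate within $O(1/(\eta t))$ of a target $\alpha$. Classical conformal prediction makes a different promise: each set misses with probability at most $\alpha$. *Do the online methods keep that promise?* Earlier per-round analyses rely on independence, Markov structure or other regularity conditions. We show that with a deterministic initial threshold the answer is no, even for i.i.d. continuous scores. It becomes yes once that threshold is drawn uniformly from an interval of length $\eta$. For every stationary sequence of scores in $[0,B]$, the miss probability in every round $t$ is then within $B/(\eta t)$ of $\alpha$, and a conservative start keeps it at most $\alpha$. No mixing or density assumption is needed, and the bound is sharp. It also degrades linearly with a Wasserstein measure of non-stationarity, which covers trends and models that are refitted online.

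## 1 Introduction

Forecasts of demand, load and risk are routinely published with a prediction set. For exchangeable data, conformal prediction guarantees that each set misses with probability at most $\alpha$. Time series are rarely exchangeable, so practitioners turn to feedback: enlarge the set after a miss and shrink it slightly otherwise. This is the rule behind ACI (Gibbs and Candès, 2021) and quantile tracking (Angelopoulos et al., 2023).

**Average coverage and coverage today.** On any sequence, feedback forces the fraction of misses towards $\alpha$. So does a rule that outputs the empty set on a fixed schedule and the whole space otherwise (cf. Bastani et al., 2022). A user who acts on today's set needs a bound on today's miss probability. The literature treats the two guarantees as separate goals (Gui et al., 2026; Wang and Girolimetto, 2026). To our knowledge, it has remained open whether the feedback rule itself has a distribution-free guarantee at each round.

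**Our model.** The data enter through scores $s_t\in[0,B]$, and round $t$ is a miss when $s_t$ exceeds the current threshold. We allow arbitrary dependence, including long memory, periodicity and non-ergodicity. Non-stationarity is measured by the Wasserstein distance $\mathcal W$ between the score sequence and its shift by one round. This distance is zero for stationary scores, and hence for exchangeable ones.

**Our result.** We keep the update rule and draw the initial threshold uniformly from an interval of length $\eta$. The miss probability $p_t$ then satisfies
$$|p_t-\alpha|\le \frac{B/t+2\mathcal W}{\eta}\qquad\text{for every } t.$$
If the interval sits at the top of the score range and the scores are stationary, then $p_t\le\alpha$ in every round. For ACI with a growing calibration set, we obtain $|p_t-\alpha|\le 6/(\eta t)$ on every stationary data stream. We also bound the loss of the current threshold, so validity does not come from trivial sets. Finally, if the scores are stationary with bounded conditional densities, the unmodified tracker with steps $t^{-1/2}$ has $|p_t-\alpha|=O(t^{-1/2})$.

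**Key insights.** The tracker is a budget pacer: a miss is an expenditure, $\alpha$ is the target spend, and the threshold is the price. Balseiro et al. (2023) analyze pacing by deleting one sample and coupling the two resulting runs. The deletion moves all their spending targets in one direction, the budget caps the total movement, and monotone feedback cannot amplify it.

We apply this argument to the *oldest* observation. Under stationarity, the run without that observation is a distributional copy of the original run one round earlier. The expected gap between the runs is therefore $\eta(\alpha-p_t)$. These gaps have one sign, never grow, and sum to at most $B$, so the $t$-th is at most $B/t$.

**Practical implications.** The change costs one random number. For ACI with step size $0.005$, it moves the initial level by less than half a percentage point. The long-run guarantee on adversarial sequences is retained. Our guarantees are marginal over the data and this random number; they are not conditional on the past.

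**Near optimality.** For stationary scores, the constant in $B/(\eta t)$ cannot be improved as $\eta/B\to0$. Our one-sided bound under drift is attained with equality (Proposition 1).

**Last iterate vs random iterate.** A standard online-to-batch device also turns average coverage into per-round coverage under stationarity: rerun the algorithm from a uniformly random past time. That device says nothing about the threshold held by a continuously running tracker. Our results concern this last iterate.

**Technical contributions.** The coupling lemma of Balseiro et al. loses an additive term of one step. Here that loss would be fatal, because $p_t-\alpha$ is a displacement divided by the step size. Lemma 1 shows that the random start removes it entirely. Lemma 3 then shows that discrepancies between the two runs do not accumulate over time. Appendix A discusses related work.

## 2 Model

**Notation.** We write $[t]=\{1,\dots,t\}$, $a^+=\max\{a,0\}$ and $\operatorname{clip}(s;a,b)=\min\{\max\{s,a\},b\}$. A maximum over an empty set is $0$.

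**Prediction sets and scores.** In round $t$, the forecaster sees a covariate $X_t$ and forms nested sets $C_t(\theta)$, which may depend on past observations. The response $Y_t$ determines a score $s_t\in[0,B]$ such that $Y_t\notin C_t(\theta)$ exactly when $s_t>\theta$. Unbounded residuals can be brought into this range by an increasing transformation, or by ranks as in ACI (Appendix B).

> **Algorithm 1: Dithered Tracker**
>
> **Input:** level $\alpha\in(0,1)$, step size $\eta>0$, center $x_1\in[0,B]$.
>
> Draw $U\sim\operatorname{Unif}[0,1)$ and set $\theta_1=x_1+\eta(U-\alpha)$.
>
> **For** $t=1,2,\dots$: output $C_t(\theta_t)$, observe $e_t=\mathbf 1\{s_t>\theta_t\}$, and set $\theta_{t+1}=\theta_t+\eta(e_t-\alpha)$.

We call the start *conservative* if $x_1=B$. The threshold rises when it is negative and falls when it is at least $B$, so it stays in $[-\eta\alpha,\,B+\eta(1-\alpha)]$. Summing the updates gives the known long-run guarantee, valid on every sequence:
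$$\Big|\frac1t\sum_{j=1}^t e_j-\alpha\Big|\le\frac{B+\eta}{\eta t}.\tag{1}$$

We study $p_t=\Pr(e_t=1)$ under the following standing assumption. It holds whenever the data and the fitted model do not react to the published sets.

**Assumption 1.** The score sequence is independent of $U$.

Scores are *stationary* if $(s_1,\dots,s_{t-1})$ and $(s_2,\dots,s_t)$ have the same law for each $t$ up to the horizon. Finite exchangeable sequences are stationary.

**Definition 1 (Shift distance).** A *copy* of a block of scores is a random vector with the same law, defined jointly with the scores. For $k\in[t]$, let
$$\mathcal W_{t,k}=\inf\ \mathbb E\max_{t-k<j<t}|s_{j+1}-s'_j|,\qquad \mathcal W^+_t=\inf\ \mathbb E\max_{1\le j<t}(s_{j+1}-s'_j)^+,$$
where the infima are over copies $s'$ of $(s_j)_{t-k<j<t}$ and of $(s_j)_{j<t}$, respectively.

Both quantities vanish for stationary scores, by taking $s'_j=s_{j+1}$. Both are at most $v$ for stationary noise plus a deterministic trend that moves by at most $v$ per round.

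We measure the quality of a threshold by the pinball loss $\ell(\theta,s)=\alpha(\theta-s)+(s-\theta)^+$, and define
$$\operatorname{Excess}_t=\mathbb E\,\ell(\theta_t,s_t)-\min_{q\in[0,B]}\mathbb E\,\ell(q,s_t).$$

## 3 Warmup: Stationary Scores

The update of Algorithm 1 does not preserve order: a threshold just below the score jumps over one just above it. The random start repairs this, because the whole interval of possible thresholds moves as one object. Define
$$\Gamma(x,s)=\operatorname{clip}\big(s;\ x-\eta\alpha,\ x+\eta(1-\alpha)\big),\qquad x_{t+1}=\Gamma(x_t,s_t).\tag{2}$$
We call $x_t$ the *center*. It depends on the scores but not on $U$.

**Lemma 1 (Exact Law).** *We have $x_t\in[0,B]$. Conditionally on the scores, $\theta_t$ is uniform on $[x_t-\eta\alpha,\ x_t+\eta(1-\alpha))$, and round $t$ is a miss with probability $\alpha+(x_{t+1}-x_t)/\eta$. In particular,*
$$\eta\,(\alpha-p_t)=\mathbb Ex_t-\mathbb Ex_{t+1}.\tag{3}$$

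Centers obey a coupling inequality with no additive loss.

**Lemma 2 (Coupling).** *The map $\Gamma$ is nondecreasing in both arguments, $\Gamma(x,s)-x$ is nonincreasing in $x$, and*
$$\min\{x'-x,\ s'-s\}\le\Gamma(x',s')-\Gamma(x,s)\le\max\{x'-x,\ s'-s\}.$$

These two lemmas settle the stationary case.

**Theorem 1.** *For stationary scores and the conservative start, $p_t$ is nondecreasing in $t$ and*
$$\alpha-\frac{B}{\eta t}\le p_t\le\alpha .$$

*Proof.* Delete the first score and run again: set $x'_1=B$ and $x'_{j+1}=\Gamma(x'_j,s_{j+1})$. Let $D_j=x'_j-x_{j+1}$, so that $D_1=B-x_2\ge0$. The centers $x'_j$ and $x_{j+1}$ are both updated with the score $s_{j+1}$. Lemma 2 therefore gives $0\le D_{j+1}\le D_j$.

By stationarity, $x'_j$ has the law of $x_j$, and (3) yields $\mathbb ED_j=\eta(\alpha-p_j)$. These numbers are nonnegative and nonincreasing, and the first $t$ of them sum to $B-\mathbb Ex_{t+1}\le B$. ∎

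The same argument gives coverage within each class of a finite partition.

**Corollary 1.** *Let each round carry a group label $g_t$, with $(s_t,g_t)_t$ stationary and independent of the random starts. Run one conservative tracker per group, and use and update it only in that group's rounds. If $\pi=\Pr(g_t=g)>0$, then*
$$\alpha-\frac{B}{\pi\eta t}\le\Pr(e_t=1\mid g_t=g)\le\alpha .$$

Without the random start, no distribution-free statement of this kind is possible.

**Example.** Let $\alpha=1/m$ for an integer $m\ge2$, let $\eta\le B$, and fix any $\theta_1\ge0$. Let $c\in[0,\eta/m)$ be congruent to $\theta_1$ modulo $\eta/m$. Draw the scores i.i.d. uniformly from $(c,\,c+\eta/m)$. The threshold falls by $\eta/m$ per round until it equals $c$. There it misses with certainty, jumps to $c+(m-1)\eta/m$, and descends again. From then on, $p_t=1$ in every $m$-th round.

## 4 Tracking under Drift and Refitting

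Scores may be non-stationary even when the data are stationary, because training and calibration sets grow. This section treats arbitrary score sequences. It then bounds the loss and examines deterministic starts.

### 4.1 Leaving Out the Oldest Observation

The second run now uses a copy of the scores, which only approximates the shifted sequence. The next lemma shows that we pay for the largest discrepancy, rather than for their sum.

**Lemma 3 (Leave-One-Out).** *Fix $k\in[t]$ and a copy $s'$ of $(s_j)_{j<t}$. Let $x$ and $x'$ follow (2) on $s$ and $s'$, both starting from $B$. Set*
$$\Delta^+=\max_{j<t}(s_{j+1}-s_j')^+,\qquad \Delta=\max\Big\{\Delta^+,\ \max_{t-k<j<t}(s'_j-s_{j+1})^+\Big\}.$$
*Then $x'_t$ has the law of $x_t$, and*
$$x'_t-x_{t+1}\ge-\Delta^+,\qquad \mathbb E|x'_t-x_{t+1}|\le \frac Bk+2\,\mathbb E\Delta .$$

### 4.2 Bounding the Miss Probability

Every run lies between the runs restarted from $0$ and from $B$. This lets us handle any initial center and discard the distant past.

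**Theorem 2.** *For any score sequence and any $k\in[t]$, Algorithm 1 satisfies the following.*

1. *For every initial center, $\ |p_t-\alpha|\le (B/k+2\mathcal W_{t,k})/\eta$.*
2. *For the conservative start, $\ p_t\le\alpha+\mathcal W^+_t/\eta$.*
3. *If the scores are independent with distribution functions $F_j$, then for every initial center,*
$$|p_t-\alpha|\le \frac{B}{\eta k}+\max_{t-k<j\le t}\|F_j-F_t\|_\infty .$$

The algorithm does not know $k$, so the best window is selected automatically. For example, if the scores have been stationary for the $k$ rounds since a change point, the error is at most $B/(\eta k)$ whatever happened earlier.

Part 1 also covers scores that are refitted on the whole history, provided the oldest observation has little influence.

**Corollary 2.** *Let $Z_1,Z_2,\dots$ be stationary and let $s_j=S_j(Z_1,\dots,Z_j)\in[0,B]$. Suppose that for all $j$ and all arguments,*
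$$|S_{j+1}(z_1,\dots,z_{j+1})-S_j(z_2,\dots,z_{j+1})|\le \frac{c}{j+1}.$$
*Then $|p_t-\alpha|\le(2B+4c)/(\eta t)$ for every $t$ and every initial center.*

The ranks used by ACI satisfy this condition with $B=c=1$ (Appendix B). We next show that both sources of error are real.

**Proposition 1.** *Consider the conservative start with $B\ge2\eta$, and let $t\ge 1+B/(\alpha\eta)$.*

1. *Some stationary score sequence has $p_t\le\alpha-(B-2\eta)/(\eta t)$.*
2. *For each $0<v\le\min\{(1-\alpha)\eta,\ B/t\}$, some score sequence has $\mathcal W_t^+=v$ and $p_t=\alpha+v/\eta$.*

### 4.3 Bounding the Excess Loss

The usual regret proof telescopes a quadratic potential over time. Lemma 3 says that consecutive centers have nearly the same law, so the potential changes little in expectation in each single round.

**Lemma 4.** *Consider the conservative start, and let $x'_t$ be as in Lemma 3. Then*
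$$\operatorname{Excess}_t\le\frac\eta2+\Big(\frac B\eta+\frac12\Big)\mathbb E|x'_t-x_{t+1}|.$$
*Consequently, $\operatorname{Excess}_t\le\frac\eta2+\big(\frac B\eta+\frac12\big)\big(\frac Bt+2\mathcal W_{t,t}\big)$.*

### 4.4 Removing the Random Start

In the example of Section 3, the scores concentrate within a single step. Ruling this out gives a guarantee for the published algorithms with no modification, including the decaying-step tracker of Angelopoulos et al. (2024).

**Theorem 3.** *Fix $\theta_1\in[0,B]$ and let $\theta_{t+1}=\theta_t+\eta_t(e_t-\alpha)$, where $\eta_t=\eta t^{-a}$ and $a\in[0,1)$. Suppose the scores are stationary and $s_t$ has a conditional density at most $L$ given $s_1,\dots,s_{t-1}$. Then*
$$|p_t-\alpha|\le\frac{6(B+\eta)}{t\,\eta_t}+2L\eta_t .$$

For $a=1/2$, the error is $O(t^{-1/2})$. Neither mixing nor a lower bound on the density is required.

### 4.5 Putting It All Together

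A lazy form of the update combines our guarantees without a horizon, a density or a tuning parameter. Set
$$z_1=U-\alpha,\qquad \theta_t=B\Big(1+\frac{z_t}{\sqrt t}\Big),\qquad z_{t+1}=z_t+e_t-\alpha.\tag{4}$$

**Theorem 4.** *On every score sequence, rule (4) satisfies $\big|\frac1t\sum_{j\le t}e_j-\alpha\big|\le2/\sqrt t$ for all $t$. On every stationary score sequence, it also satisfies, for all $t$,*
$$\alpha-\frac{3.5}{\sqrt t}\le p_t\le\alpha,\qquad \operatorname{Excess}_t\le\frac{6B}{\sqrt t}.$$

The rule stores one number besides the round index and uses one bit of feedback per round. All our proofs use the order of the real line. They do not cover trackers with vector parameters, such as those for overlapping groups, and we leave that case open.

## References

- A. Angelopoulos, R. Barber and S. Bates. Online conformal prediction with decaying step sizes. *ICML*, 2024.
- A. Angelopoulos, E. Candès and R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.
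- F. Areces, C. Mohri, T. Hashimoto and J. Duchi. Online conformal prediction via online optimization. *ICML*, 2025.
- S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan and D. Wang. Robust budget pacing with a single sample. arXiv:2302.02006, 2023.
- R. Barber, E. Candès, A. Ramdas and R. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics*, 2023.
- R. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? Preprint, 2025.
- O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam and A. Roth. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.
- M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
- I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
- Y. Gui, R. Barber and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
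- B. Kulis and P. Bartlett. Implicit online learning. *ICML*, 2010.
- R. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 1962.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- R. Oliveira, P. Orenstein, T. Ramos and J. Romano. Split conformal prediction and non-exchangeable data. *JMLR*, 2024.
- *Tradeoff between long-term and training-conditional coverage in online conformal prediction.* arXiv:2612.42565.
- X. Wang and D. Girolimetto. conformalForecast: an R package for sequential conformal prediction in time series. arXiv:2610.21648, 2026.
- M. Zaffran, O. Féron, Y. Goude, J. Josse and A. Dieuleveut. Adaptive conformal predictions for time series. *ICML*, 2022.

## Appendix A: Related Work

Gibbs and Candès (2021) introduce ACI and prove a bound of the form (1). They also study per-round coverage in a hidden Markov model, assuming that the algorithm and the environment start in their joint stationary law. Zaffran et al. (2022) study long-run interval length for exchangeable and autoregressive scores. Angelopoulos et al. (2023) introduce quantile tracking and rules driven by the cumulative error, the form that (4) takes.

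Another line of work controls coverage conditional on the past. For i.i.d. scores, Angelopoulos et al. (2024) show that it oscillates under constant steps and converges under decaying steps. Areces et al. (2025) give stochastic guarantees under regularity conditions. Gui et al. (2026) and arXiv:2612.42565 study the cost of enforcing long-run coverage, the latter in terms of training-conditional coverage. Conditional coverage is a stronger criterion than ours, and our results do not imply theirs. We control the classical marginal criterion under arbitrary stationary dependence.

For split conformal prediction on stationary data, Oliveira et al. (2024) and Barber and Pananjady (2025) bound the coverage loss through mixing coefficients. Barber et al. (2023) bound it for weighted methods through total variation distances under swaps. Theorem 1 has no coverage loss, whatever the dependence. Theorem 2 uses only a shift by one round, measured in Wasserstein distance.

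Our proof strategy comes from the leave-one-out and dual iterate coupling lemmas of Balseiro et al. (2023), who do not consider prediction sets. Several other ingredients are classical. Comparing runs of a monotone recursion started at different times on stationary input goes back to Loynes (1962). The map $\Gamma$ is an implicit gradient step (Kulis and Bartlett, 2010) for the pinball loss. Lemma 2 is an instance of the principle of Crandall and Tartar (1980), and a uniform random start also underlies systematic sampling (Madow, 1949).

## Appendix B: Application to Adaptive Conformal Inference

Let $Z_t=(X_t,Y_t)$ be stationary, fix a nonconformity function $V$, and write $V_t=V(Z_t)$. Define
$$\pi_t(y)=\frac{1+|\{j<t: V_j\ge V(X_t,y)\}|}{t}.$$
ACI outputs $\{y:\pi_t(y)\ge\alpha_t\}$ and updates $\alpha_{t+1}=\alpha_t+\eta(\alpha-e_t)$. This is the update of Algorithm 1 with $B=1$, $\theta_t=1-\alpha_t$ and $s_t=|\{j<t:V_j<V_t\}|/t$. The center $x_1=1-\alpha$ corresponds to $\alpha_1=\alpha-\eta(U-\alpha)$.

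To check the condition of Corollary 2, let $N=|\{2\le i\le j:V_i<V_{j+1}\}|$ and $b=\mathbf 1\{V_1<V_{j+1}\}$. Then
$$\Big|\frac{N+b}{j+1}-\frac Nj\Big|=\frac{|jb-N|}{j(j+1)}\le\frac1{j+1}.$$
Hence $|p_t-\alpha|\le6/(\eta t)$.

Alternatively, suppose that the model and the calibration set are built by a fixed procedure from the last $m$ observations, with $m$ observations available before round 1. The scores are then stationary, however unstable the procedure is. Theorem 2 gives $|p_t-\alpha|\le1/(\eta t)$, and Theorem 1 gives $p_t\le\alpha$ for the conservative start.

## Appendix C: Missing Proofs from Section 3

### C.1 Proof of Lemma 1

The value $\Gamma(x,s)$ lies between $x$ and $s$, so $x_t\in[0,B]$.

Condition on the scores. By Assumption 1, the claimed law holds for $t=1$. Suppose $\theta_t$ is uniform on $[a,a+\eta)$, where $a=x_t-\eta\alpha$. Let $c=x_{t+1}=\operatorname{clip}(s_t;a,a+\eta)$.

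A miss occurs exactly when $\theta_t\in[a,c)$. This has probability $(c-a)/\eta=\alpha+(x_{t+1}-x_t)/\eta$.

Adding $\eta e_t$ translates $[a,c)$ to $[a+\eta,c+\eta)$ and leaves $[c,a+\eta)$ fixed. Thus $\theta_t+\eta e_t$ is uniform on $[c,c+\eta)$. Subtracting $\eta\alpha$ completes the induction. Taking expectations gives (3). ∎

### C.2 Proof of Lemma 2

The clip is nondecreasing in all three arguments, so $\Gamma$ is nondecreasing in both of its arguments. The difference $\Gamma(x,s)-x=\operatorname{clip}(s-x;-\eta\alpha,\eta(1-\alpha))$ is nonincreasing in $x$. With $d=\max\{x'-x,\,s'-s\}$, we have
$$\Gamma(x',s')\le\Gamma(x+d,s+d)=\Gamma(x,s)+d.$$
Exchanging $(x,s)$ and $(x',s')$ gives the lower bound. ∎

### C.3 Proof of Corollary 1

The center for group $g$ follows (2) when $g_t=g$ and is unchanged otherwise. Lemma 1, applied conditionally on all scores and labels, gives
$$\mathbb Ex_t-\mathbb Ex_{t+1}=\eta\,\mathbb E\big[(\alpha-e_t)\mathbf 1\{g_t=g\}\big].$$
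Delete the first pair $(s_1,g_1)$ and define $D_j$ as in Theorem 1. The two runs skip the same observations, so again $0\le D_{j+1}\le D_j$. The left-hand side above equals $\mathbb ED_t$, which lies in $[0,B/t]$ by the same summation. Dividing by $\eta\pi$ finishes the proof. ∎

## Appendix D: Missing Proofs from Section 4

### D.1 Proof of Lemma 3

For $j\le t$, the centers $x_j$ and $x'_j$ are the same function of identically distributed inputs, so they have the same law. Put $D_j=x'_j-x_{j+1}$. Then $D_1\ge0$, and Lemma 2 gives
$$\min\{D_j,\ s'_j-s_{j+1}\}\le D_{j+1}\le\max\{D_j,\ s'_j-s_{j+1}\}\qquad(j<t).$$
The left inequality implies $D_j\ge-\Delta^+\ge-\Delta$ for all $j\le t$.

Fix $j$ with $t-k<j\le t$. Iterating the right inequality from $j$ gives $D_t\le\max\{D_j,\Delta\}$. Therefore
$$|D_t|\le\max\{D_j,\Delta\}\le D_j+2\Delta .$$
Take expectations and average over these $k$ values of $j$. The claim follows because
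$$\sum_{j=t-k+1}^t\mathbb ED_j=\mathbb Ex_{t-k+1}-\mathbb Ex_{t+1}\le B.\qquad∎$$

### D.2 Proof of Theorem 2

*Part 1.* Let $\bar x$ follow (2) on the same scores from $\bar x_{t-k+1}=B$. By Lemma 2, $x_t\le\bar x_t$, and hence $x_{t+1}-x_t\ge\bar x_{t+1}-\bar x_t$. With (3), this gives
$$\eta(\alpha-p_t)\le\mathbb E\bar x_t-\mathbb E\bar x_{t+1}.$$
Apply Lemma 3 to the length-$k$ sequence $(s_{t-k+1},\dots,s_t)$, with both of its parameters equal to $k$. There $\Delta=\max_{t-k<j<t}|s_{j+1}-s'_j|$. Taking the infimum over copies bounds the right-hand side by $B/k+2\mathcal W_{t,k}$.

For the other direction, reflect. The centers $B-x_j$ follow (2) with scores $B-s_j$ and level $1-\alpha$. By (3), the corresponding miss probability is $1-p_t$, and $\mathcal W_{t,k}$ is unchanged.

*Part 2.* By (3) and Lemma 3, $\eta(\alpha-p_t)=\mathbb E(x'_t-x_{t+1})\ge-\mathbb E\Delta^+$. Take the infimum over copies.

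*Part 3.* Let $\delta$ be the maximum in the statement. Let $G$ be the distribution function on $[0,B]$ that equals $(F_t-\delta)^+$ below $B$. Then $G\le F_j$ throughout the window, and $F_t\le G+\delta$.

By the quantile coupling, there are i.i.d. scores $\bar s_j\sim G$ with $\bar s_j\ge s_j$ in the window. Run (2) on them from $\bar x_{t-k+1}=B$. Lemma 2 gives $x_t\le\bar x_t$.

Define the nonincreasing function $\psi_F(x)=\int_0^1\big(1-F(x+\eta(u-\alpha))\big)\,du$. By Lemma 1 and independence,
$$p_t=\mathbb E\psi_{F_t}(x_t)\ge\mathbb E\psi_{F_t}(\bar x_t)\ge\mathbb E\psi_G(\bar x_t)-\delta .$$
The last expectation is the round-$k$ miss probability of a conservative tracker on i.i.d. scores. By Theorem 1, it is at least $\alpha-B/(\eta k)$. Reflection preserves $\delta$ and gives the upper bound. ∎

### D.3 Proof of Corollary 2

By stationarity, $s'_j=S_j(Z_2,\dots,Z_{j+1})$ defines a copy of the scores. It satisfies $|s_{j+1}-s'_j|\le c/(j+1)$. Take $k=\lceil t/2\rceil$. Every $j>t-k$ exceeds $t/2$, so $\mathcal W_{t,k}\le2c/t$. Now apply Part 1 of Theorem 2. ∎

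### D.4 Proof of Proposition 1

*Part 1.* Let $\epsilon=(B-2\eta)/(\eta t)\in[0,\alpha]$ and $\beta=\alpha-\epsilon$. For $\omega\sim\operatorname{Unif}[0,1)$, set
$$b_j=\lfloor \omega+j\beta\rfloor-\lfloor \omega+(j-1)\beta\rfloor,\qquad s_j=Bb_j .$$
The sequence $(b_j)$ is stationary and $\{0,1\}$-valued with mean $\beta$. Any $n$ consecutive terms sum to at least $n\beta-1$.

From (2), $x_{j+1}\ge\min\{B,\ x_j+\eta(b_j-\alpha)\}$. Unrolling this from $x_1=B$ gives
$$x_t\ge B+\eta\min_{i\in[t]}\sum_{j=i}^{t-1}(b_j-\alpha)\ge B-\eta(1+t\epsilon)=\eta .$$
By Lemma 1, $\theta_t>0$. A miss therefore requires $b_t=1$, and $p_t\le\beta$.

*Part 2.* Take $s_j=jv$ for $j\le t$, so that $\mathcal W^+_t=v$. The center falls by $\eta\alpha$ per round until the first $j$ with $s_j\ge x_j-\eta\alpha$. This happens for some $j\le\lceil B/(\alpha\eta)\rceil\le t-1$.

In that round $s_j\le x_j+v$, because either $j=1$ or $x_j>s_{j-1}$. Hence $x_{j+1}=s_j$. Since $v\le\eta(1-\alpha)$, induction gives $x_{i+1}=s_i$ for all $j\le i\le t$. Thus $x_{t+1}-x_t=v$, and (3) finishes the proof. ∎

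### D.5 Proof of Lemma 4

Fix $q\in[0,B]$. The number $\alpha-e_t$ is a subgradient of $\ell(\cdot,s_t)$ at $\theta_t$, so
$$\ell(\theta_t,s_t)-\ell(q,s_t)\le(\alpha-e_t)(\theta_t-q)\le\frac{(\theta_t-q)^2-(\theta_{t+1}-q)^2}{2\eta}+\frac\eta2 .$$
Let $\Phi(x)=\big(x-q+\eta(\tfrac12-\alpha)\big)^2$, which is $(2B+\eta)$-Lipschitz on $[0,B]$. By Lemma 1, $\mathbb E(\theta_j-q)^2=\mathbb E\Phi(x_j)+\eta^2/12$. Since $x_t'$ has the law of $x_t$, the numerator above has expectation
$$\mathbb E\big[\Phi(x'_t)-\Phi(x_{t+1})\big]\le(2B+\eta)\,\mathbb E|x'_t-x_{t+1}| .$$
This proves the first bound. The second follows from Lemma 3 with $k=t$. ∎

### D.6 Proof of Theorem 3

All steps are at most $\eta$, so $\theta_j\in[-\eta\alpha,M]$, where $M=B+\eta(1-\alpha)$. We prove the lower bound on $p_t$. The argument is valid for either treatment of ties $s_j=\theta_j$, so reflection gives the upper bound.

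Let $k=\lceil t/2\rceil$ and $r=t-k+1>t/2$. Write $\Gamma_h$ for the map (2) with step $h$. Starting from $x_r=x'_r=M$, define
$$x_{j+1}=\Gamma_{\eta_j}(x_j,s_j)\quad(r\le j\le t),\qquad x'_{j+1}=\Gamma_{\eta_j}(x'_j,s_{j+1})\quad(r\le j<t).$$
Both sequences stay in $[0,M]$. By stationarity, $x'_j$ has the law of $x_j$.

**Step 1: coupling the threshold to the center.** We claim that $\theta_j\le x_j+(1-\alpha)\eta_r$ for $r\le j\le t$. This holds for $j=r$.

If $e_j=0$, or if $x_{j+1}=x_j+(1-\alpha)\eta_j$, then the difference $\theta_j-x_j$ does not increase in round $j$. Otherwise $\theta_j\le s_j\le x_{j+1}$, and so $\theta_{j+1}\le x_{j+1}+(1-\alpha)\eta_j$. This proves the claim.

Let $\bar e=\alpha+(x_{t+1}-x_t)/\eta_t\in[0,1]$. We have $\bar e=0$ when $s_t\le x_t-\alpha\eta_r$, and $e_t=1$ when $s_t>x_t+(1-\alpha)\eta_r$. The interval between these values has length $\eta_r\le2\eta_t$ and is determined by past scores. Therefore
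$$p_t\ge\mathbb E\bar e-2L\eta_t .\tag{5}$$

**Step 2: absorbing the change of step size.** The numbers $\rho_j=1-\eta_{j+1}/\eta_j$ are nonincreasing and lie in $[0,1/(j+1)]$. For $r\le j\le t$, define
$$K_j=\sum_{i=r}^{j-1}\rho_i\,(x'_i-x'_{i+1}),\qquad y_j=x'_j+K_j .$$
The partial sums of $x'_i-x'_{i+1}$ starting at $i=r$ lie in $[0,M]$. Summation by parts gives $0\le K_j\le\rho_rM\le\kappa$, where $\kappa=2M/t$.

A point $w$ equals $\Gamma_h(x,s)$ exactly when three conditions hold:

- $(w-x)/h\in[-\alpha,1-\alpha]$;
- this ratio is $1-\alpha$ if $s>w$;
- this ratio is $-\alpha$ if $s<w$.

By construction,
$$\frac{y_{j+1}-y_j}{\eta_{j+1}}=\frac{x'_{j+1}-x'_j}{\eta_j},\qquad (s_{j+1}+K_{j+1})-y_{j+1}=s_{j+1}-x'_{j+1}.$$
Hence $y_{j+1}=\Gamma_{\eta_{j+1}}(y_j,\ s_{j+1}+K_{j+1})$ for $r\le j<t$.

**Step 3: leaving one out.** We also have $x_{j+2}=\Gamma_{\eta_{j+1}}(x_{j+1},s_{j+1})$. Put $G_j=y_j-x_{j+1}$. Then $G_r\ge0$, and Lemma 2 gives $0\le G_{j+1}\le\max\{G_j,\kappa\}$. For $r\le j\le t$, it follows that
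$$x'_t-x_{t+1}\le G_t\le G_j+\kappa\le x'_j-x_{j+1}+2\kappa .$$
Taking expectations and averaging over $j$ yields
$$\eta_t(\alpha-\mathbb E\bar e)=\mathbb Ex_t-\mathbb Ex_{t+1}\le\frac Mk+2\kappa\le\frac{6(B+\eta)}{t}.$$
Combining this with (5) proves the theorem. ∎

### D.7 Proof of Theorem 4

Fix $t$. For $j\le t$, define
$$u_j=\sqrt t-\sqrt j\,(1-s_j/B)\in[0,\sqrt t].$$
Then $e_j=\mathbf 1\{u_j>z_j+\sqrt t\}$. So $z_j+\sqrt t$ is the threshold of Algorithm 1 on the scores $u_j$, with range $\sqrt t$, unit step and the conservative start. Inequality (1) gives the long-run bound $(\sqrt t+1)/t\le2/\sqrt t$.

If $s$ is stationary, then $u'_j=\sqrt t-\sqrt j\,(1-s_{j+1}/B)$ defines a copy of $(u_j)_{j<t}$, and
$$0\le u'_j-u_{j+1}\le\sqrt{j+1}-\sqrt j\le\frac1{2\sqrt j}.$$
Apply Lemma 3 with $k=\lceil t/2\rceil$. Here $\Delta^+=0$ and $\Delta\le1/\sqrt{2t}$, so
$$x'_t-x_{t+1}\ge0,\qquad \mathbb E|x'_t-x_{t+1}|\le\frac{2+\sqrt2}{\sqrt t}\le\frac{3.5}{\sqrt t}.$$
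By (3), $0\le\alpha-p_t\le3.5/\sqrt t$.

Finally, $(\theta_t,s_t)=\frac B{\sqrt t}\,(z_t+\sqrt t,\ u_t)$, and $\ell$ is positively homogeneous. Lemma 4 therefore gives
$$\operatorname{Excess}_t\le\frac B{\sqrt t}\Big(\frac12+\Big(\sqrt t+\frac12\Big)\frac{3.5}{\sqrt t}\Big)\le\frac{6B}{\sqrt t}.\qquad∎$$
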